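\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\tr}{\operatorname{tr}}

\title{\LARGE \bf
Minimum Transient Energy for Nearly Frictionless Atom Cooling\\ in General Trapping Potentials: The Short-Time Limit
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine the least time-averaged energy needed to carry the levels of one trap to those of another in a short time $T$, when the control is an arbitrary nonnegative potential. The traps, the dimension and the populations are arbitrary, provided that the mean kinetic energy and the mean square radius are finite. If first $T$ and then the allowed transition probability tend to zero, $T^2$ times the least energy tends to $mD^2/2$, where $D$ is an optimal transport distance between two matrix-valued densities built from the eigenfunctions. Bragg pulses of height $O(1/T)$ approach this value, and the same constant solves the dual minimum-time problem. For harmonic traps with all levels populated we evaluate $D$, and find that in this limit the singular control of Stefanatos and Li spends twice the least energy. For smooth confining traps on the line, with the two lowest levels populated, we show that cooling the levels together costs strictly more than cooling them separately, unless the traps are rescaled translates of each other.
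\end{abstract}

\section{INTRODUCTION}

A trapped gas is cooled without friction when its trap is opened in such a way that every energy level ends with the population it had at the start. A slow expansion achieves this, but one usually wants the same result quickly, either to prepare cold atoms or to shorten the expansion stroke of a quantum refrigerator \cite{Salamon09,Review19}. Speed has to be paid for with energy, and the exchange rate between the two is a quantitative form of the unattainability of absolute zero \cite{Chen10b}.

For a potential which stays harmonic, the subject is well developed. Bang-bang protocols were found in \cite{Salamon09}, faster ones with expulsive stages in \cite{Chen10a}, and the time-optimal synthesis in \cite{Stefanatos11}. Chen and Muga \cite{Chen10b} bounded the time-averaged energy from below. They found that it grows like $T^{-2}$ for short durations $T$, and that the standard time-energy uncertainty relation misses this growth. Stefanatos and Li \cite{SL11} identified the minimizer as a singular control and proved that it is also time-optimal at fixed energy. Both works are motivated by the anharmonicity of real traps, but both rest on the Ermakov equation, which describes the harmonic case.

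Less is known for other potentials. The harmonic protocols extend to traps which are rescaled translates of each other \cite{Deffner14}, and anharmonic terms have been treated perturbatively \cite{Lu14,Whitty22}. A single wavefunction can be guided along a prescribed path of densities \cite{Masuda10}, in particular along an optimal transport path \cite{Savinson26}. Approximate controllability in short time was established in \cite{Beauchard24}, while optimal transport has supplied speed limits for lattice systems \cite{VanVu23}. To our knowledge, the least energy needed to move several levels with one and the same potential has not been determined. The corresponding step for overdamped classical particles, from harmonic to arbitrary potentials, led to the Wasserstein distance \cite{Aurell11}.

Here we take this step for the quantum problem, in the limit where first the duration and then the tolerated friction tend to zero. We assume only finite mean kinetic energy and mean square radius, so infinitely many levels may be populated. The answer is again a transport cost, but what is transported is the whole matrix of products of eigenfunctions (Theorem \ref{main}). We evaluate the cost for harmonic traps (Proposition \ref{harmonic}). We then show that the off-diagonal entries matter. For smooth confining traps on the line, with the two lowest levels populated, they raise the cost in every case except that of \cite{Deffner14}, and they make the cost of a small localized deformation at least linear in its size (Theorem \ref{anharmonic}).

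Several of our tools are borrowed. The dynamical formulation of transport is due to Benamou and Brenier \cite{Benamou00}. Matrix versions were developed in \cite{CGT16,Brenier18}, and the entrywise continuity equation that we use appears in the conservative model of \cite{Peyre25}. The plan of approximating a generalized flow by true motions of nearly the same action follows Shnirelman's work on ideal fluids \cite{Shnirelman94}. Our final control is a multi-beam form of Bragg diffraction \cite{Martin88}, analyzed as in coupled wave theory \cite{Kogelnik69}.

\section{FORMULATION OF THE PROBLEM IN TERMS OF OPTIMAL TRANSPORT}

We use units with $\hbar=m=1$, and inner products are antilinear in the first argument. Let $(\phi_j)$ and $(\chi_j)$ be orthonormal eigenfunctions of the initial and final Hamiltonians $-\frac12\Delta+V_0$ and $-\frac12\Delta+V_1$ on $\R^d$. They are indexed by the same finite or countable set, and level $j$ has population $w_j>0$, with $\sum_jw_j=1$. We assume throughout that
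\begin{equation}
\label{moments}
\sum_jw_j\left(\|\nabla\phi_j\|^2+\|\nabla\chi_j\|^2+\|x\phi_j\|^2+\|x\chi_j\|^2\right)<\infty,
\end{equation}
and write $\sigma_0^2=\sum_jw_j\|x\phi_j\|^2$, $\sigma_1^2=\sum_jw_j\|x\chi_j\|^2$. Until Section \ref{traps} we use only orthonormality and (\ref{moments}), so operations like splitting a trap or permuting levels are also covered.

A \emph{protocol} of duration $T$ is a real, locally bounded potential $V$ on $[0,T]\times\R^d$, together with orthonormal distributional solutions $\psi_j\in C([0,T];L^2)$ of
\begin{equation}
\label{Schrodinger}
i\partial_t\psi_j=-\tfrac12\Delta\psi_j+V(t,x)\psi_j,\qquad\psi_j(0)=\phi_j.
\end{equation}
Its \emph{friction} is the probability of ending in a wrong level,
\[
1-\sum_jw_j|\langle\chi_j,\psi_j(T)\rangle|^2.
\]
Its time-averaged kinetic energy and, when $V\geq0$, its time-averaged energy are
\[
\overline K=\frac1{2T}\int_0^T\sum_jw_j\|\nabla\psi_j\|^2dt,\qquad
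\overline E=\overline K+\frac1T\int_0^T\sum_jw_j\langle\psi_j,V\psi_j\rangle dt.
\]
The condition $V\geq0$ prevents us from lowering $\overline E$ by subtracting a constant. As in \cite{SL11}, the control may jump at the two ends of the interval.

\begin{problem}
\label{problem1}
Among the protocols with $V\geq0$ and friction at most $\delta$, find the infimum $E_{\min}(T,\delta)$ of $\overline E$ for fixed $T$, and the infimum $T_{\min}(E,\delta)$ of $T$ under the constraint $\overline E\leq E$.
\end{problem}

Our starting point is that the potential drops out of the identities
\begin{equation}
\label{continuity}
\partial_t(\overline{\psi_j}\psi_k)+\nabla\cdot\frac{\overline{\psi_j}\nabla\psi_k-\psi_k\nabla\overline{\psi_j}}{2i}=0,
\end{equation}
for $j\neq k$ as well as for $j=k$. They hold in distributions whenever $\overline K<\infty$, since then $\psi_j\in L^2_tH^1$ and $\partial_t\psi_j\in L^2_tH^{-1}_{\rm loc}$. We will show that at short times the cost is determined by these identities and by positivity.

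A \emph{positive matrix measure} is an array $P=(P_{jk})$ of finite complex Borel measures such that $P(S)$ is positive semidefinite for each Borel set $S$. In particular $|P_{jk}|\leq P_{jj}+P_{kk}$, and $P_{jk}$ is absolutely continuous with respect to $P_{jj}$. An orthonormal family $\psi$ defines the positive matrix measure
\[
R[\psi]_{jk}=\overline{\psi_j(x)}\psi_k(x)\,dx,
\]
whose total mass is the identity matrix $I$.

Let $R_0,R_1$ be positive matrix measures on $\R^d$ of mass $I$. A \emph{flow} from $R_0$ to $R_1$ is a positive matrix measure $Q$ in time, position and velocity, $(s,x,v)\in[0,1]\times\R^d\times\R^d$, which has finite action
\[
\A(Q)=\sum_jw_j\int|v|^2dQ_{jj}
\]
and satisfies, entry by entry,
\begin{equation}
\label{flow}
\int(\partial_s\zeta+v\cdot\nabla\zeta)\,dQ=\int\zeta(1,\cdot)\,dR_1-\int\zeta(0,\cdot)\,dR_0
\end{equation}
for all bounded $C^1$ functions $\zeta(s,x)$ with bounded derivatives. By a cutoff argument it is enough to check compactly supported $\zeta$. The choice $\zeta=s$ shows that $Q$ has mass $I$. We define
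\begin{equation}
\label{distance}
\W(R_0,R_1)^2=\inf_Q\A(Q),\qquad
D=\inf_\theta\W(R[\phi],R[\chi^\theta]),\qquad\chi_j^\theta=e^{i\theta_j}\chi_j.
\end{equation}
The first infimum is a semidefinite program, since both the cost and the constraints are linear. The second accounts for the free final phases.

\begin{theorem}
\label{main}
Assume (\ref{moments}).
\begin{enumerate}
\item[(i)] Every protocol with zero friction satisfies $T\sqrt{2\overline K}\geq D-2\sqrt{dT}$. Every sequence of protocols whose duration and friction tend to zero satisfies $\liminf T^2\overline K\geq D^2/2$. Here $V$ may have either sign.
\item[(ii)] For each $\epsilon>0$ there are $C,T_0>0$ such that, for every $T<T_0$, some smooth potential with $0\leq V\leq C/T$ has friction at most $\epsilon$ and $T^2\overline E\leq D^2/2+\epsilon$.
\end{enumerate}
Consequently,
\begin{equation}
\label{law}
\lim_{\delta\to0}\,\lim_{T\to0}T^2E_{\min}(T,\delta)=\frac{D^2}2,\qquad
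\lim_{\delta\to0}\,\lim_{E\to\infty}\sqrt{2E}\,T_{\min}(E,\delta)=D,
\end{equation}
where each inner limit stands for either the upper or the lower limit.
\end{theorem}

In physical units the first constant is $mD^2/2$. Before the proof we collect four facts about flows.

\emph{Concatenation.} Flows can be reversed in time. Two flows run one after the other, in times $\tau$ and $1-\tau$, have total action $\A_1/\tau+\A_2/(1-\tau)$. Optimizing over $\tau$ gives the triangle inequality for $\W$.

\emph{Straight flows.} Let $\Pi$ be a positive matrix measure of mass $I$ on pairs of points $(y,z)$. The image of $ds\,\Pi$ under $(s,y,z)\mapsto(s,y+s(z-y),z-y)$ is a flow between the marginals of $\Pi$, provided that its action $\sum_jw_j\int|z-y|^2d\Pi_{jj}$ is finite. Hence, for a map $\kappa$ and a scalar probability density $G$,
\begin{equation}
\label{straight}
\W(R,\kappa_\#R)^2\leq\sum_jw_j\int|\kappa(y)-y|^2dR_{jj},\qquad
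\W(R,G*R)^2\leq\int|z|^2G(z)dz,
\end{equation}
where $\kappa_\#R$ is the image measure. The map $\kappa=0$ sends $R[\phi]$ and $R[\chi]$ to the same measure, so $D\leq\sigma_0+\sigma_1<\infty$.

\emph{Dilation.} By Naimark's theorem \cite{Paulsen02}, a positive matrix measure of mass $I$ on a Euclidean space has the form $P_{jk}(S)=\langle q_j,\mathbf P(S)q_k\rangle$. Here $\mathbf P$ is a projection-valued measure on a separable Hilbert space and the $q_j$ are orthonormal. Thus $\int h\,dP$ has operator norm at most $\sup|h|$ on $\ell^2$, and Bessel's inequality gives
\begin{equation}
\label{Bessel}
\sum_k\Big|\int h\,dP_{kj}\Big|^2\leq\int|h|^2dP_{jj}.
\end{equation}

\emph{One level.} For scalar probability measures with finite second moments, $\W$ is the quadratic Wasserstein distance $W_2$. If the initial measure has a density, the only minimizer is the straight flow of the optimal map \cite{Benamou00}, \cite[Ch.~6--8]{AGS08}. (These references use one velocity at each point, and Jensen's inequality reduces our flows to that case.) Since every $Q_{jj}$ is a scalar flow,
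\begin{equation}
\label{diagonal}
D^2\geq\sum_jw_jW_2(|\phi_j|^2,|\chi_j|^2)^2\geq(\sigma_1-\sigma_0)^2.
\end{equation}

\section{OPTIMAL SOLUTION}

We first show that each protocol produces a flow. For the converse we simplify a flow in two stages, to bounded velocities and then to finitely many coupled beams, and finally we realize the beams with a potential.

\subsection{Lower Bound}

\begin{lemma}
\label{compact}
Let $\psi^{(n)}$ and $\psi$ be orthonormal families with $\psi_j^{(n)}\to\psi_j$ in $L^2$ for each $j$. Let $Q^{(n)}$ be flows from $R[\phi]$ to $R[\psi^{(n)}]$ with bounded actions. Then there is a flow $Q$ from $R[\phi]$ to $R[\psi]$ with $\A(Q)\leq\liminf\A(Q^{(n)})$. In particular, $D$ is attained by some phases and some flow.
\end{lemma}

\begin{IEEEproof}
For fixed $j$, the probability measures $Q_{jj}^{(n)}$ have bounded second moments in $v$. Let $0\leq\eta\leq1$ be smooth, with $\eta=0$ for $|x|\leq1$ and $\eta=1$ for $|x|\geq2$. Using $\zeta=(s-1)\eta(x/L)$ in (\ref{flow}), we get
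\[
\int\eta(x/L)\,dQ^{(n)}_{jj}\leq\int_{|x|>L}|\phi_j|^2dx+C_j/L.
\]
So all entries are tight. Pass to a subsequence along which the action tends to its lower limit and every entry converges narrowly. The limit is positive, and it satisfies (\ref{flow}) because $|v|$ is uniformly integrable. Lower semicontinuity and Fatou's lemma bound its action. For the last assertion, take a minimizing sequence along which each $e^{i\theta_j}$ converges.
\end{IEEEproof}

\begin{lemma}
\label{lower}
Every protocol satisfies $\W(R[\phi],R[\psi(T)])\leq T\sqrt{2\overline K}+2\sqrt{dT}$.
\end{lemma}

\begin{IEEEproof}
We may assume $\overline K<\infty$. We use a matrix form of the Husimi function \cite{Husimi40}. Let $G$ be the centered Gaussian density with variance $\ell^2$ in each coordinate, and put
\[
\widehat\psi_j(t,x,p)=(2\pi)^{-d/2}\int G(x-y)^{1/2}e^{-ip\cdot y}\psi_j(t,y)\,dy.
\]
By Plancherel's theorem, the zeroth and first moments in $p$ of $\overline{\widehat\psi_j}\widehat\psi_k$ are the convolutions with $G$ of the density and the current in (\ref{continuity}). Likewise,
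\[
\iint|p|^2|\widehat\psi_j|^2dx\,dp=\|\nabla\psi_j\|^2+\frac d{4\ell^2}.
\]
Therefore the image of $T^{-1}\overline{\widehat\psi_j}\widehat\psi_k\,dt\,dx\,dp$ under $(t,x,p)\mapsto(t/T,x,Tp)$ is a flow from $G*R[\phi]$ to $G*R[\psi(T)]$, with action $T^2(2\overline K+d/(4\ell^2))$. The triangle inequality and (\ref{straight}) give
\[
\W(R[\phi],R[\psi(T)])\leq T\sqrt{2\overline K}+\frac{T\sqrt d}{2\ell}+2\ell\sqrt d.
\]
Take $\ell=\sqrt T/2$.
\end{IEEEproof}

The first claim of Theorem \ref{main}(i) is a special case of this lemma. If the friction tends to zero, any subsequence has a further subsequence along which $\psi_j(T)\to e^{i\theta_j}\chi_j$ for all $j$ and some phases $\theta_j$. Lemmas \ref{compact} and \ref{lower} then give the second claim.

\subsection{Bounded Velocities}

For the rest of this section we absorb optimal phases into $\chi$ and write $R_0=R[\phi]$, $R_1=R[\chi]$, so that $\W(R_0,R_1)=D$. A small error in a wavefunction can carry a large energy if it moves fast, so we must control the velocities before making approximations. Let $\pi_L(y)=y$ for $|y|\leq L$ and $\pi_L(y)=0$ otherwise.

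\begin{lemma}
\label{bounded}
For each $\epsilon>0$ there are $C$ and $\tau\in(0,1/6)$ with the following property. For all large $L$ there is a flow from $(\pi_L)_\#R_0$ to $(\pi_L)_\#R_1$ which has action at most $D^2+\epsilon$, is supported in $|v|\leq CL$, and is at rest for $s<2\tau$ and for $s>1-2\tau$.
\end{lemma}

\begin{IEEEproof}
We stop the fast part of an optimal flow $Q$, and let a small reserve of mass repair the continuity equation.

Let $\kappa(y)=(\Lambda\tanh(y_i/\Lambda))_{i\leq d}$ and $0<\mu<1/4$. The image of $Q$ under $(s,y,v)\mapsto(s,\kappa(y),\kappa'(y)v)$ is a flow from $\kappa_\#R_0$ to $\kappa_\#R_1$ with action at most $D^2$. Run it during $[\mu,1-\mu]$, extend it at rest to all real times, and call the result $Q'(dr,dy,dv)$. Let $\Gamma(s,x)$ be a smooth probability density supported in $|s|<\mu$, $|x|<\mu$, and let $G$ be its $x$-marginal. Replace $v$ by $v^M=v1_{|v|\leq M}$ in $Q'$, convolve with $\Gamma$, and restrict to $0\leq s\leq1$. The resulting positive matrix measure $Q^M$ has action at most $D^2/(1-2\mu)$. Its density and current are
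\[
\rho(s,x)=\int\Gamma(s-r,x-y)\,dQ',\qquad J(s,x)=\int\Gamma(s-r,x-y)\,v^MdQ',
\]
and $\rho(\alpha,\cdot)=G*\kappa_\#R_\alpha$ for $\alpha=0,1$. Because $Q'$ satisfies the continuity equation, the defect $\Theta=\partial_s\rho+\nabla\cdot J$ has the two expressions
\begin{equation}
\label{defect}
\Theta=\int(\partial_s\Gamma+v^M\cdot\nabla\Gamma)(s-r,x-y)\,dQ'
=-\int_{|v|>M}v\cdot\nabla\Gamma(s-r,x-y)\,dQ'.
\end{equation}
The first shows that $\Theta$ is a bounded, norm-continuous field of Hermitian operators on $\ell^2$. Write $|X|_w^2=\sum_{j,k}w_j|X_{kj}|^2$. The second expression and (\ref{Bessel}) show that
\[
\sup_{s,x}|\Theta|_w^2\leq\sup|\nabla\Gamma|^2\sum_jw_j\int_{|v|>M}|v|^2dQ'_{jj}\longrightarrow0\qquad(M\to\infty).
\]
Moreover, $\Theta(s,\cdot)$ has zero integral and is supported in the cube $\mathcal C=[-\Lambda-1,\Lambda+1]^d$.

Let $\beta$ be a smooth probability density supported in $[-1,1]$, and put
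\[
\Theta^{(i)}=\beta(x_1)\cdots\beta(x_i)\int\Theta\,dx_1\cdots dx_i,\qquad
Y_i=\int_{-\infty}^{x_i}\big(\Theta^{(i-1)}-\Theta^{(i)}\big)dx_i.
\]
Since $\Theta^{(0)}=\Theta$ and $\Theta^{(d)}=0$, we have $\nabla\cdot Y=\Theta$. Each $Y_i$ is a bounded, norm-continuous Hermitian field supported in $\mathcal C$, and $\sup|Y_i|_w\to0$ as $M\to\infty$. Let $P^i_{s,x}(dv)$ be the spectral measure of the operator $-d(1-\mu)|\mathcal C|\,Y_i(s,x)/\mu$, placed on the $i$th velocity axis. The reserve
\[
Q^{\rm res}=\frac{\mu1_{\mathcal C}(x)}{d\,|\mathcal C|}\sum_{i=1}^dP^i_{s,x}(dv)\,ds\,dx
\]
has bounded velocities, time-independent density $\mu1_{\mathcal C}I/|\mathcal C|$, and current $-(1-\mu)Y$. Its action is at most $(d|\mathcal C|^2/\mu)\sum_i\sup|Y_i|_w^2$, which tends to zero as $M\to\infty$. Thus $(1-\mu)Q^M+Q^{\rm res}$ is an exact flow with bounded velocities. Since $R_\alpha$ has mass $I$, the endpoints of this flow have densities $\int k(y,x)R_\alpha(dy)$, where
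\[
k(y,x)=(1-\mu)G(x-\kappa(y))+\mu1_{\mathcal C}(x)/|\mathcal C|.
\]

We connect $(\pi_L)_\#R_\alpha$ to these endpoints by moving the mass $k(y,x)\,dx\,R_\alpha(dy)$ straight from $\pi_L(y)$ to $x$. The speed is $O(L)$. As $L\to\infty$, the action tends to a value not exceeding
\begin{equation}
\label{ends}
2\sum_jw_j\int|\kappa(y)-y|^2d(R_\alpha)_{jj}+2\mu^2+2\mu\big(\sigma_\alpha^2+d(\Lambda+1)^2\big).
\end{equation}
Now concatenate a rest, the first straight flow, the repaired flow, the reversed second straight flow and another rest, with durations $2\tau,\tau,1-6\tau,\tau,2\tau$. Choose $\tau$ so that $D^2/(1-6\tau)<D^2+\epsilon/2$. By (\ref{moments}), the quantity (\ref{ends}) is as small as we wish if $\Lambda$ is large and then $\mu$ is small. Finally choose $M$ large. None of these choices depends on $L$, and the total action is at most $D^2+\epsilon$ for large $L$.
\end{IEEEproof}

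\subsection{Finitely Many Beams}

Consider beams $f=(f^0,\ldots,f^n)$ with constant velocities $v_0=0,v_1,\ldots,v_n$, coupled by a Hermitian matrix $B(s,x)$:
\begin{equation}
\label{beams}
(\partial_s+v_a\cdot\nabla)f^a=-i\sum_bB_{ab}f^b.
\end{equation}
Let $f_j$ be the solution with $f_j(0)=\phi_je_0$, where $e_0=(1,0,\ldots,0)$. We call the velocities \emph{nonresonant} if
\begin{equation}
\label{nonresonant}
\Omega_{abc}:=(v_a-v_b)\cdot(v_c-v_b)\neq0\qquad\text{whenever }a\neq b,\ c\neq b.
\end{equation}
In particular, nonresonant velocities are distinct.

\begin{lemma}
\label{finite}
For each $\epsilon>0$ there are finitely many nonresonant velocities and a Hermitian $B\in C_c^\infty((0,1)\times\R^d)$ such that
\[
\sum_jw_j\|f_j(1)-\chi_je_0\|^2\leq\epsilon,\qquad
\int_0^1\sum_{j,a}w_j|v_a|^2\|f_j^a(s)\|^2ds\leq D^2+2\epsilon.
\]
\end{lemma}

\begin{IEEEproof}
Take the flow $Q$ of Lemma \ref{bounded}, with $L$ large. By (\ref{moments}),
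\begin{equation}
\label{tail}
\epsilon_L^2:=\sum_jw_j\int_{|x|>L}(|\phi_j|^2+|\chi_j|^2)dx=o(L^{-2}).
\end{equation}

\emph{Step 1: amplitudes for the flow.} Dilate $Q$ to vectors $q_j$ and commuting self-adjoint operators $\mathbf r,\mathbf y,\mathbf v$ of time, position and velocity, with $|\mathbf v|\leq CL$. We do this separately for the two rests and the middle part, and take the direct sum. For the first rest we use the explicit dilation on $L^2((0,2\tau)\times\R^d,dr\,dz)$, with
\[
q_j=\phi_j(z),\qquad\mathbf r=r,\qquad\mathbf y=\pi_L(z),\qquad\mathbf v=0.
\]
The last rest is treated in the same way, with $\chi_j$. Add one more orthogonal unit vector $e_0$, with $\mathbf ve_0=0$, and call the resulting separable space $\K$. For families of $\K$-valued functions of $x$ we write $\|F\|_w^2=\sum_jw_j\|F_j\|^2_{L^2(\R^d;\K)}$.

Let $g(s,x)\geq0$ be smooth and supported in $|s|<\tau$, $|x|<\ell$, with $\int g^2=1$. For $\tau\leq s\leq1-\tau$ set
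\[
F_j(s,x)=g(s-\mathbf r,x-\mathbf y)q_j.
\]
Let $h(x)$ be the unit vector $(r,z)\mapsto g(\tau-r,x-z)$ in the space of the first rest. For $0\leq s<\tau$ set
\[
F_j(s,x)=\phi_j(x)\Big(e_0\cos\frac{\pi s}{2\tau}+h(x)\sin\frac{\pi s}{2\tau}\Big).
\]
For $s>1-\tau$ use the corresponding rotation in the last rest, ending at $F_j(1)=\chi_je_0$.

At $s=\tau$ the two formulas give $g(\tau-r,x-\pi_L(z))\phi_j(z)$ and $g(\tau-r,x-z)\phi_j(x)$. Replace first $\pi_L(z)$ by $z$, and then $\phi_j(z)$ by $\phi_j(x)$. This shows that the jump has norm at most $2\epsilon_L+C_1\ell$, where $C_1^2$ is the sum in (\ref{moments}). The same holds at $s=1-\tau$. On each of the three intervals, $F$, $\partial_sF$ and $\nabla F$ are bounded and continuous in the norm $\|\cdot\|_w$. Since $\mathbf vF=0$ during the rotations,
\begin{equation}
\label{Faction}
\int_0^1\|\mathbf vF\|_w^2ds\leq\A(Q)\leq D^2+\epsilon.
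\end{equation}

Put $Z_j=(\partial_s+\mathbf v\cdot\nabla)F_j$ away from the jumps. At almost every $(s,x)$, regard $F$ as the Hilbert--Schmidt operator $c\mapsto\sum_j\sqrt{w_j}c_jF_j$ from $\ell^2$ to $\K$, and similarly $Z$. We claim that
\begin{equation}
\label{tangent}
F^*Z+Z^*F=0,\qquad\ker F\subset\ker Z.
\end{equation}
Both properties are immediate during the rotations. On the middle interval, (\ref{flow}) gives
\[
\langle F_j,Z_k\rangle+\langle Z_j,F_k\rangle=\int\big((\partial_s+v\cdot\nabla)g^2\big)(s-r,x-y)\,dQ_{jk}=0.
\]
The inclusion of kernels holds because the first derivatives of the nonnegative function $g$ vanish wherever $g$ does.

\emph{Step 2: choice of velocities and coupling.} Fix $\eta>0$. Approximate $\mathbf v$ in norm by a finite-valued function of $\mathbf v$ which vanishes at $0$. Choose an orthonormal basis $e_0,e_1,\ldots$ of joint eigenvectors of this approximation. Keeping $v_0=0$, move the other eigenvalues slightly, one after another, so that (\ref{nonresonant}) holds. At each step only finitely many points, spheres and hyperplanes must be avoided. We obtain a diagonal vector operator $\mathbf u$, with $\mathbf ue_a=v_ae_a$ and $\|\mathbf u-\mathbf v\|\leq\eta$.

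We show in Appendix \ref{appendix1} that (\ref{tangent}) provides a Hermitian $B\in C_c^\infty((0,1)\times\R^d)$, with finitely many nonzero entries in this basis, such that
\begin{equation}
\label{coupling}
\int_0^1\|Z+iBF\|_w^2ds\leq\eta^2.
\end{equation}

\emph{Step 3: the error.} The equation $(\partial_s+\mathbf u\cdot\nabla)f=-iBf$ has a unitary propagator on $L^2(\R^d;\K)$. Its solutions with $f_j(0)=\phi_je_0$ stay in the span of a fixed finite set $e_0,\ldots,e_n$, so they solve (\ref{beams}). The family $F$ has the same initial value. It satisfies the same equation, except for its two jumps and the source $Z+iBF+(\mathbf u-\mathbf v)\cdot\nabla F$. Duhamel's formula gives
\[
\sup_s\|f-F\|_w\leq4\epsilon_L+2C_1\ell+\eta+\eta\sup_s\|\nabla F\|_w.
\]
For each $L$ choose $\ell$, and then $\eta\leq L^{-2}$, so that the right side is at most $4\epsilon_L+L^{-2}$. By (\ref{tail}) this is $o(1/L)$, while $\|\mathbf u\|=O(L)$. Hence both $\|f-F\|_w$ and
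\[
\|\mathbf uf-\mathbf vF\|_w\leq\eta\|f\|_w+\|\mathbf v\|\,\|f-F\|_w
\]
tend to zero as $L\to\infty$, uniformly in $s$. The lemma follows from (\ref{Faction}) and $F_j(1)=\chi_je_0$.
\end{IEEEproof}

\subsection{Bragg Control}

It remains to produce the matrix coupling $B$ with a scalar potential. We represent beam $a$ by a plane wave of momentum $v_a/T$, and couple each pair of beams by a moving lattice.

\begin{lemma}
\label{Bragg}
Let $v_a$ and $B$ be as in Lemma \ref{finite}. There are $C$ and smooth potentials with $0\leq V\leq C/T$, for $0<T\leq1$, such that as $T\to0$
\[
|\langle\chi_j,\psi_j(T)\rangle|\to|\langle\chi_j,f_j^0(1)\rangle|\quad\text{for all }j,\qquad
2T^2\overline E\to\int_0^1\sum_{j,a}w_j|v_a|^2\|f_j^a\|^2ds.
\]
\end{lemma}

\begin{IEEEproof}
Replace $f^a$ by $e^{i\vartheta_a}f^a$, where $(\partial_s+v_a\cdot\nabla)\vartheta_a=B_{aa}-B_{00}$ and $\vartheta_a(0,\cdot)=0$. This changes neither $f^0$ nor any $|f^a|$. The new coupling is still Hermitian, smooth and compactly supported, and all its diagonal entries equal $B_{00}$. With $s=t/T$ and $S_a=v_a\cdot x-|v_a|^2s/2$, define
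\begin{equation}
\label{control}
V=\frac{C_0+U_T}{T},\qquad U_T(s,x)=B_{00}+\sum_{a\neq b}B_{ab}\,e^{i(S_a-S_b)/T},\qquad C_0=\sum_{a,b}\sup|B_{ab}|.
\end{equation}
Then $V$ is real and $0\leq V\leq2C_0/T$, so $T^2(\overline E-\overline K)\to0$. The constant $C_0$ contributes only a global phase, which we drop. Equation (\ref{Schrodinger}) becomes
\[
\mathcal L\psi:=\big(i\partial_s+\tfrac T2\Delta-U_T\big)\psi=0,\qquad0\leq s\leq1.
\]
Differentiating it in $x$ and using $T\sup|\nabla U_T|\leq C_2$, we find
\begin{equation}
\label{stability}
T\|\nabla\psi(s)\|\leq T\|\nabla\psi(s')\|+C_2\|\psi(s')\|.
\end{equation}
So the propagator is bounded, uniformly in $T$, for the norm $\|\psi\|_T=\|\psi\|+T\|\nabla\psi\|$.

Suppose first that $\psi(0)$ is a Schwartz function, and let $f$ solve (\ref{beams}) with $f(0)=\psi(0)e_0$. All derivatives of $f$ are then bounded in $L^2$. For a linear phase $S=p\cdot x-\omega s$ we have
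\begin{equation}
\label{plane}
\big(i\partial_s+\tfrac T2\Delta\big)\big(he^{iS/T}\big)=e^{iS/T}\Big[\frac{\omega-|p|^2/2}{T}h+i(\partial_s+p\cdot\nabla)h+\frac T2\Delta h\Big].
\end{equation}
Apply $\mathcal L$ to $\psi^{(0)}=\sum_cf^ce^{iS_c/T}$. By (\ref{beams}), the transport terms cancel $B_{00}\psi^{(0)}$ and the terms of $U_T\psi^{(0)}$ with $c=b$. What remains is
\[
\mathcal L\psi^{(0)}=-\sum_{a\neq b,\ c\neq b}B_{ab}f^ce^{i(S_a-S_b+S_c)/T}+O(T),
\]
where remainders are measured in $\|\cdot\|_T$, uniformly in $s$. For the phase $S_a-S_b+S_c$, a direct computation gives $\omega-|p|^2/2=-\Omega_{abc}\neq0$. By (\ref{plane}), the corrector
\[
\psi^{(1)}=-T\sum_{a\neq b,\ c\neq b}\Omega_{abc}^{-1}B_{ab}f^ce^{i(S_a-S_b+S_c)/T}
\]
therefore satisfies $\mathcal L(\psi^{(0)}+\psi^{(1)})=O(T)$. It is itself $O(T)$ and vanishes at $s=0$. Duhamel's formula yields $\sup_s\|\psi-\psi^{(0)}\|_T=O(T)$. The velocities are distinct and $S_0=0$, so the Riemann--Lebesgue lemma gives
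\[
\langle\chi_j,\psi|_{s=1}\rangle\to\langle\chi_j,f^0(1)\rangle,\qquad
T^2\|\nabla\psi(s)\|^2\to\sum_a|v_a|^2\|f^a(s)\|^2.
\]
By (\ref{stability}) and density, these limits hold for all initial data in $H^1$. The same estimate, together with (\ref{moments}), allows us to integrate in $s$ and sum over $j$ by dominated convergence.
\end{IEEEproof}

We can now finish the proof of Theorem \ref{main}. Unit vectors satisfy $1-|\langle p,q\rangle|^2\leq\|p-q\|^2$. Lemmas \ref{finite} and \ref{Bragg} thus give protocols whose friction has a limit at most $\epsilon$, and for which $T^2\overline E$ has a limit at most $D^2/2+\epsilon$. Replacing $\epsilon$ by $\epsilon/2$ proves (ii).

For each $\delta>0$, part (ii) with $\epsilon\leq\delta$ gives the upper bounds in (\ref{law}); for the dual problem take $T^2=(D^2/2+\epsilon)/E$. The inner limits are monotone in $\delta$. If either lower bound failed, we could select protocols with duration and friction tending to zero and $\limsup T^2\overline E<D^2/2$. This contradicts (i), and the proof is complete.

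\section{HARMONIC AND ANHARMONIC TRAPS}
\label{traps}

We have seen that $|\sigma_1-\sigma_0|\leq D\leq\sigma_0+\sigma_1$. For a strong expansion, $\sigma_1\gg\sigma_0$, the constant is therefore close to the final radius of the cloud, whatever the shapes of the traps. We now examine it more closely.

\subsection{Harmonic Traps}

\begin{proposition}
\label{harmonic}
For $\alpha=0,1$ let $V_\alpha=\frac12\sum_i\omega_{\alpha i}^2(n_{\alpha i}\cdot x)^2$, with positive frequencies and orthonormal axes $n_{\alpha1},\ldots,n_{\alpha d}$. Let $\phi_j,\chi_j$ be the Hermite products with the same multi-index $j$. Assume that all levels are populated and that (\ref{moments}) holds. With $\sigma_{\alpha i}^2=\sum_jw_j(j_i+\frac12)/\omega_{\alpha i}$,
\begin{equation}
\label{Dharmonic}
D^2=\sum_i\big(\sigma_{0i}^2+\sigma_{1i}^2-2|n_{0i}\cdot n_{1i}|\,\sigma_{0i}\sigma_{1i}\big).
\end{equation}
\end{proposition}

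\begin{IEEEproof}
Orient the axes so that $n_{0i}\cdot n_{1i}\geq0$, which changes only signs of eigenfunctions. The linear map $n_{0i}\mapsto(\omega_{0i}/\omega_{1i})^{1/2}n_{1i}$ carries $R[\phi]$ to $R[\chi]$, and (\ref{straight}) gives the upper bound.

For the lower bound, let $Q$ be a flow from $R_0=R[\phi]$ to $R_1=R[\chi^\theta]$, and let $X^\alpha=\int x\,dR_\alpha$. Using truncated coordinate functions in (\ref{flow}), we obtain $X^1-X^0=\int v\,dQ$. Then (\ref{Bessel}) gives
\[
\A(Q)\geq\sum_{j,k}w_j|X^1_{kj}-X^0_{kj}|^2.
\]
The entry $X^\alpha_{kj}$ vanishes unless $k$ and $j$ differ by one unit in a single place $i$. In that case it is $n_{\alpha i}\sqrt{\max(j_i,k_i)/(2\omega_{\alpha i})}$ times a phase. Each term is smallest when the two phases agree, and summing these minima gives (\ref{Dharmonic}).
\end{IEEEproof}

In the setting of \cite{SL11}, where $d=1$ and $\gamma=\sqrt{\omega_0/\omega_T}>1$, we find $D=(\gamma-1)\sigma_0$. The energy formula derived there for the singular control gives, in our units,
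\[
T^2\overline E\to(\gamma-1)^2\sum_jw_j\frac{j+1/2}{\omega_0}=D^2\qquad(T\to0),
\]
and half of this energy is kinetic. So, as $T\to0$, no potential of any shape improves on the kinetic energy of the singular control. Its total energy can be halved by (\ref{control}), at the price of an arbitrarily small friction, and no nonnegative potential does better.

\subsection{Anharmonic Traps}

By Theorem \ref{main} applied to one level, the middle term of (\ref{diagonal}) is the value that $D^2$ would have if each level could be given a potential of its own. The next theorem shows what is lost by sharing one potential.

\begin{theorem}
\label{anharmonic}
Let $d=1$, and let $V_0,V_1$ be smooth and tend to $+\infty$ as $|x|\to\infty$. Number the real eigenfunctions by increasing energy. Assume (\ref{moments}), and suppose that levels $0$ and $1$ are among those populated.
\begin{enumerate}
\item[(i)] The equality $D^2=\sum_jw_jW_2(\phi_j^2,\chi_j^2)^2$ holds if and only if $V_1(\gamma x+x_0)=\gamma^{-2}V_0(x)+{\rm const}$ for some $\gamma>0$ and $x_0\in\R$.
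\item[(ii)] Fix $V_0$, the populations, and a nonzero real $U\in C_c^\infty(\R)$. There is $c>0$ such that $D^2\geq c|\epsilon|$ for $V_1=V_0+\epsilon U$ and all small $\epsilon$.
\end{enumerate}
\end{theorem}

For comparison, a translation or dilation of size $\epsilon$ has $D^2=O(\epsilon^2)$, by (\ref{straight}).

\begin{IEEEproof}
Take the ground states positive, and let $\lambda_\alpha$ be the first spectral gap of trap $\alpha$. The Wronskian $\Xi_0=\phi_0\phi_1'-\phi_1\phi_0'$ is integrable, and the eigenvalue equations give
\begin{equation}
\label{Wronskian}
\Xi_0(x)=-2\lambda_0\int_{-\infty}^x\phi_0\phi_1\,dy.
\end{equation}
It never vanishes, because $\phi_0\phi_1$ changes sign once and has zero integral. The same holds for the Wronskian $\Xi_1$ of $\chi_0,\chi_1$.

(i) If the traps are related as stated, the map $x\mapsto\gamma x+x_0$ carries $R[\phi]$ to $R[\chi]$, up to signs of the $\chi_j$. Being increasing, it is the optimal map for each level, and equality follows from (\ref{straight}) and (\ref{diagonal}).

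Conversely, assume equality and take optimal phases and an optimal flow $Q$. Then $Q_{00}$ is an optimal scalar flow. It is thus the straight flow of the increasing diffeomorphism $\kappa$ with $\chi_0^2(\kappa)\kappa'=\phi_0^2$. Put $\kappa_s(y)=(1-s)y+s\kappa(y)$ and $\zeta(s,x)=h(\kappa_s^{-1}(x))$, with $h\in C_c^\infty$. The function $\partial_s\zeta+v\partial_x\zeta$ vanishes almost everywhere for $Q_{00}$, and hence also for $Q_{01}$. By (\ref{flow}), $\kappa$ carries $\phi_0\phi_1dx$ to $e^{i(\theta_1-\theta_0)}\chi_0\chi_1dx$. The phase must be real, and after changing the sign of $\chi_1$ if necessary,
\[
\phi_j=\sqrt{\kappa'}\,\chi_j\circ\kappa,\qquad j=0,1.
\]
It follows that $\Xi_0=(\kappa')^2\,\Xi_1\circ\kappa$. On the other hand, (\ref{Wronskian}) gives $\Xi_0/\lambda_0=(\Xi_1\circ\kappa)/\lambda_1$. Therefore $(\kappa')^2=\lambda_0/\lambda_1$ and $\kappa$ is affine. Up to constants, $V_0=\phi_0''/(2\phi_0)$ and $V_1=\chi_0''/(2\chi_0)$, which gives the stated relation.

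(ii) Let $Q$ be the $2\times2$ block, for levels $0$ and $1$, of an optimal flow. Let $R_0,R_1$ be its endpoints and $\theta=\theta_1-\theta_0$. Constants $C$ below do not depend on $\epsilon$, and $\int v^2d\tr Q\leq CD^2$. Put $p=(\phi_0,\phi_1)^T$ and $p^\perp=(\phi_1,-\phi_0)^T$. Fix $q\in C_c^\infty(\R;\R^2)$, and let $\xi$ be $p^\perp$ times a smooth compactly supported cutoff equal to $1$ on the support of $q$.

Test (\ref{flow}) with the entries of $(s-1)\xi\xi^T$ and sum. The right side vanishes, since $\xi^Tp=0$. By the Cauchy--Schwarz inequality, the number $\nu=\int\xi^TdQ\,\xi$ then satisfies $\nu\leq CD\sqrt\nu$, so $\nu\leq CD^2$. Next test with the entries of $\Phi(x)=\int_{-\infty}^x(\xi q^T+q\xi^T)dy$. This gives an estimate which is quadratic in $D$:
\begin{equation}
\label{quadratic}
\Big|\int\tr\big(\Phi\,d(R_1-R_0)\big)\Big|\leq CD\sqrt\nu\leq CD^2.
\end{equation}

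By analytic perturbation theory for simple eigenvalues \cite{Kato66}, we can choose signs so that $\chi_j=\phi_j+\epsilon\dot\phi_j+O(\epsilon^2)$ in $L^2$ and locally in $C^1$, for $j=0,1$. Dots denote derivatives at $\epsilon=0$. Testing the $01$ entry with a fixed $h(x)$ such that $\int h\phi_0\phi_1\neq0$ gives $|e^{i\theta}-1|\leq C(D+|\epsilon|)$. Hence $1-\cos\theta\leq C(D^2+\epsilon^2)$. As $\Phi$ is real and symmetric, the phase enters (\ref{quadratic}) only through $\cos\theta$. Let $N(x)=\int_{-\infty}^x(\dot pp^T+p\dot p^T)dy$, which vanishes at $+\infty$ by orthonormality. Expanding (\ref{quadratic}) and integrating by parts, we obtain
\[
|\epsilon|\,\Big|\int q^TNp^\perp dx\Big|\leq C(D^2+\epsilon^2).
\]
This proves (ii) for a suitable $q$, unless $Np^\perp$ vanishes identically.

Suppose that it does. Then $N=u\,pp^T$ for a smooth scalar function $u$. Differentiation in $x$ gives $\dot\phi_j=u\phi_j'+\frac12u'\phi_j$ for $j=0,1$, and therefore $\dot\Xi_1=u\Xi_0'+2u'\Xi_0$. Differentiating (\ref{Wronskian}) for the final trap in $\epsilon$ gives instead $\dot\Xi_1=u\Xi_0'+(\dot\lambda_1/\lambda_0)\Xi_0$. So $u'$ is constant. The linearized ground state equation now reads
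\[
U=uV_0'+2u'V_0+{\rm const}.
\]
Consider this equation outside the support of $U$. If $u'\neq0$, it forces $V_0$ to be bounded near infinity. If $u$ is a nonzero constant, it forces $V_0$ to be affine with the same slope near both ends of the line. Both conclusions contradict $V_0\to+\infty$. If $u=0$, then $U$ is constant and hence zero, which is also excluded.
\end{IEEEproof}

\section{CONCLUSION AND FUTURE WORK}

We have found the sharp short-time relation between transient energy and duration for nearly frictionless cooling, with arbitrary traps and populations satisfying (\ref{moments}). Its constant is a matrix-valued transport distance, and it governs both the minimum-energy problem and its minimum-time dual. The singular control of \cite{SL11} is asymptotically optimal for the kinetic energy. In the one-dimensional setting of Theorem \ref{anharmonic}, every change in the shape of the trap carries an additional cost, which the densities of the individual levels do not reveal.

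The order of the limits in (\ref{law}) is part of the result. Our controls make the friction arbitrarily small, but we have not shown that it can be made exactly zero at the same cost, and we have no estimate of $C$ and $T_0$ in terms of $\epsilon$. The controls also switch the trap off during the transfer and use lattices with spatial period of order $T$. It would be useful to know the least energy at a fixed duration or with limited spatial resolution, and to include interactions between the atoms.

\appendices
\section{}
\label{appendix1}

We show that (\ref{tangent}) implies (\ref{coupling}). Work in the real Hilbert space of square integrable fields of Hilbert--Schmidt operators from $\ell^2$ to $\K$, with inner product ${\rm Re}\iint\tr(X^*Z)\,ds\,dx$. The fields $iBF$, with $B$ Hermitian, smooth, compactly supported and with finitely many nonzero entries, form a real subspace. It suffices to prove that every $X$ orthogonal to this subspace is orthogonal to $Z$.

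For such an $X$ we have ${\rm Im}\iint\tr(BFX^*)\,ds\,dx=0$ for all $B$, so $FX^*=XF^*$ almost everywhere. Fix a point where this and (\ref{tangent}) hold. Take a singular value decomposition $F\xi_k=\varsigma_k\eta_k$, with $\varsigma_k>0$, where $(\xi_k)$ and $(\eta_k)$ are orthonormal bases of $(\ker F)^\perp$ and of the closed range of $F$. The operator $Z$ vanishes on $\ker F$, and $X\xi_k=\varsigma_k^{-1}FX^*\eta_k$ lies in the range of $F$. With $x_{lk}=\langle\eta_l,X\xi_k\rangle$ and $z_{lk}=\langle\eta_l,Z\xi_k\rangle$, we therefore have the absolutely convergent expansion
\[
\tr(X^*Z)=\sum_{k,l}\overline{x_{lk}}\,z_{lk}.
\]
The identities $FX^*=XF^*$ and $F^*Z+Z^*F=0$ become
\[
\varsigma_kx_{lk}=\varsigma_l\overline{x_{kl}},\qquad\varsigma_lz_{lk}=-\varsigma_k\overline{z_{kl}}.
\]
Hence $\overline{x_{lk}}z_{lk}=-x_{kl}\overline{z_{kl}}$. The sum equals minus its complex conjugate, so its real part is zero, as required.

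\end{document}
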